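# Sharp Gain Ratios for the Anjos–Wolkowicz Relaxation of the Cut Polytope

Claude

*Autonomous unpublished manuscript*

**Key words:** Max-cut problem, semidefinite relaxations, cut polytope, metric polytope, Lasserre hierarchy, extended formulations.

### Abstract

Anjos and Wolkowicz showed that their relaxation SDP3 of the max-cut problem is strictly tighter than the standard semidefinite relaxation with all triangle inequalities. We determine how much tighter it can be, measuring each bound by its *gain*, the excess over half the total edge weight. The ratio of the two gains never exceeds $(3+\sqrt{17})/4\approx1.78$, and this value is approached on nonnegatively weighted graphs as the number $n$ of vertices grows. The limit is unchanged if the standard relaxation is also given all gap inequalities and any linear relaxation, chosen independently of the weights, with at most $\exp(n^c)$ inequalities, where $c<1/12$ is fixed. In the same sense, the second Lasserre relaxation improves on SDP3 by a factor of exactly $3$.

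## 1 Introduction

In the max-cut problem (MC) we are given real weights on the edges of the complete graph on $n$ vertices, and we look for a bipartition of the vertices whose crossing edges have the largest total weight. Equivalently, we maximize a linear function over the cut polytope $C_n$. The problem is NP-hard, so bounds are computed over tractable sets containing $C_n$. Two classical choices are the metric polytope $M_n$, given by the triangle inequalities, and the elliptope $\mathcal E_n$, which underlies the semidefinite programming (SDP) relaxation of Goemans and Williamson [10].

Anjos and Wolkowicz [2] used a second lifting to obtain a relaxation called SDP3. Writing $F_n$ for the projection of its feasible set, their main theorem is
$$C_n\subsetneq F_n\subsetneq \mathcal E_n\cap M_n\qquad(n\ge5).$$
Laurent [16, 17] placed SDP3 among the lift-and-project relaxations. In particular, $F_n$ contains the set $L_n$ given by the second level of the Lasserre hierarchy [15], also known as the degree 4 sum-of-squares relaxation.

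These inclusions do not say how far apart the sets are. The worst-case approximation ratio for nonnegative weights is unlikely to distinguish them, since a recent preprint [22] shows that improving the ratio of [10] is NP-hard. A finer measure, which is also meaningful for weights of both signs, is the *gain* of a bound: the amount by which it exceeds the expected weight of a random cut. This is the normalization of Charikar and Wirth [7]; see also [1]. In the numerical examples of [2], the gain over $\mathcal E_n\cap M_n$ exceeds the gain over $F_n$ by a factor of at most about $1.007$.

The closest later work concerns $L_n$ and the higher levels. Bandeira and Kunisky [4] used equiangular tight frames to find inequalities valid for $L_n$ that do not follow from the triangle inequalities. O'Donnell and Zhou [21], continuing [5], showed that some constant level of the hierarchy improves the bound by a constant factor on the instances of Khot and Vishnoi [11], for which the triangle inequalities do not help. In the other direction, Mohanty, Raghavendra and Xu [19] map $\mathcal E_n$ into $L_n$, with a loss that depends on the entries, row norms and spectral norm of the matrix. Related extensions appear in [13, 14]. We are not aware of an earlier determination of the worst-case gain ratio between any two of $\mathcal E_n\cap M_n$, $F_n$ and $L_n$.

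In this paper we find the limits of these ratios. We first prove that for every $n$,
$$\frac{\sqrt{17}-3}{2}\,(\mathcal E_n-I)\subseteq F_n-I,\qquad \frac13\,(\mathcal E_n-I)\subseteq L_n-I .$$
Thus SDP3 reduces the gain of the standard relaxation by a factor of at most $(3+\sqrt{17})/4$, and the Lasserre relaxation reduces it by a factor of at most $3$.

We then show that, as $n\to\infty$, SDP3 achieves the first factor against $\mathcal E_n\cap M_n$, and the Lasserre relaxation achieves the second against SDP3 itself. The examples have nonnegative weights. Moreover, in both comparisons we may add to the weaker side all gap inequalities, which include the hypermetric inequalities. We may also add any relaxation fixed independently of the weights and described, with arbitrary extra variables, by at most $\exp(n^c)$ semidefinite constraints of order at most $n^c$, for a fixed $c<1/12$. The precise statement is Theorem 6.1.

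Section 2 fixes the notation. Section 3 gives a procedure for building feasible points of SDP3 and derives the two inclusions above. In Section 4 we construct two families of graphs and bound their gains over $F_n$ and $L_n$. Section 5 provides membership tests for the competing relaxations, and Section 6 uses them to prove that the constants are sharp. Section 7 summarizes the comparison and its limitations.

## 2 Notation and Preliminaries

We write $\mathcal S^n$ for the symmetric matrices of order $n$, with $\langle A,B\rangle=\operatorname{trace}AB$. The vector of ones is $e$, the unit vectors are $e_i$, and $I$ is the identity matrix. An unmarked norm of a vector is Euclidean. For $Y\succeq0$ we set $\|y\|_Y=(y^TYy)^{1/2}$. The symbol $\operatorname{avg}$ denotes an average over indices in $\{1,\dots,N\}$.

### 2.1 The Max-Cut Problem and the Gain

Let the graph $G$ have weights $w_{ij}$, not all zero, and let $Q$ be one quarter of its Laplacian. Thus $Q_{ij}=-w_{ij}/4$ for $i\ne j$, and $Qe=0$. The cut defined by $x\in\{\pm1\}^n$ has weight $x^TQx$, and $\operatorname{trace}Q$ is half the total weight. We have
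$$C_n=\operatorname{Conv}\{xx^T:x\in\{\pm1\}^n\},\qquad \mathcal E_n=\{X\succeq0:\operatorname{diag}(X)=e\}.$$
Note that $I\in C_n$. For $C_n\subseteq\mathcal K\subseteq\mathcal E_n$ define
$$\operatorname{gain}(G,\mathcal K):=\sup_{X\in\mathcal K}\operatorname{trace}Q(X-I).$$
This number is positive, since $x^TQx$ is not constant on $\{\pm1\}^n$ and has mean $\operatorname{trace}Q$. Two relaxations are compared through
$$\rho(\mathcal K,\mathcal K'):=\sup_G\frac{\operatorname{gain}(G,\mathcal K)}{\operatorname{gain}(G,\mathcal K')}.$$
We write $\rho^+$ when the supremum is restricted to nonnegative weights.

### 2.2 The Cut Polytope and Relaxations

The variable $Z$ of SDP3 is indexed by $0$ and by the unordered pairs $ij$, with $i=j$ allowed. The constraints are
$$Z\succeq0,\quad \operatorname{diag}(Z)=e,\quad Z_{0,ii}=1,\quad Z_{0,ij}=Z_{ik,kj}\quad(\text{all }k,\ i\ne j),$$
and $F_n$ is the set of the resulting matrices $(Z_{0,ij})$. Writing $Z$ as a Gram matrix, we see that $Y\in F_n$ if and only if there are unit vectors $z_0$ and $z_{ij}=z_{ji}$ with
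$$z_{ii}=z_0,\qquad \langle z_{ik},z_{kj}\rangle=Y_{ij}\qquad\text{for all }i,j,k. \tag{2.1}$$
The set $L_n$ is obtained by also requiring
$$\langle z_{ij},z_{kl}\rangle=\langle z_{ik},z_{jl}\rangle\qquad\text{for all distinct }i,j,k,l; \tag{2.2}$$
see [17] or [4, Proposition 2.4]. Both sets are convex, and $C_n\subseteq L_n\subseteq F_n\subseteq\mathcal E_n\cap M_n$.

Given vectors satisfying (2.1), we define a symmetric bilinear product on $\mathbb R^n$ by $y*y':=\sum_{i,j}y_iy'_jz_{ij}$. It satisfies
$$\langle y*y',z_0\rangle=y^TYy',\qquad \|e_k*y\|=\|y\|_Y. \tag{2.3}$$
If (2.2) holds, then $\langle y_1*y_2,\,y_3*y_4\rangle$ is symmetric in all four arguments. Indeed, on unit vectors with distinct indices this is (2.2), and for indices $k,k,i,j$ every pairing gives $Y_{ij}$.

For $b\in\mathbb Z^n$ let $\gamma(b)=\min\{|b^Tx|:x\in\{\pm1\}^n\}$. The *gap inequalities* of Laurent and Poljak [18] define the convex set
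$$\mathcal G_n:=\{X\in\mathcal S^n:\operatorname{diag}(X)=e,\ \ b^TXb\ge\gamma(b)^2\ \ \forall\, b\in\mathbb Z^n\}.$$
They imply positive semidefiniteness and include the triangle and hypermetric inequalities. Hence $C_n\subseteq\mathcal G_n\subseteq\mathcal E_n\cap M_n$.

Finally, a set $P\subseteq\mathcal S^n$ has *complexity at most $t$* if
$$P=\{X:\ \exists\,y\ \text{ with }\ \mathcal A_0(X,y)=0,\ \ \mathcal A_k(X,y)\succeq0\ \ (k=1,\dots,m)\},$$
where the maps $\mathcal A_k$ are affine, $m\le\exp(t)$, and $\mathcal A_1,\dots,\mathcal A_m$ have order at most $t$. There is no restriction on the number of extra variables or equations. Constraints of order one give the linear extended formulations with at most $\exp(t)$ inequalities.

### 2.3 Standard Estimates

We use the following published results.

**(E1)** (Matrix Chernoff bound [24, Theorem 1.1].) Let $A_1,\dots,A_N\succeq0$ be independent random matrices of order $D$, with eigenvalues at most $R$ and $\sum\mathbb EA_i=I$. For $0<\delta<1$, the relation $(1-\delta)I\preceq\sum A_i\preceq(1+\delta)I$ fails with probability at most $2D\exp(-\delta^2/(3R))$.

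**(E2)** ([3, Lemma 2.2].) If $p$ is uniform on the unit sphere of $\mathbb R^d$ and $p'$ is a unit vector, then $\Pr(|p^Tp'|>\theta)\le2\exp(-d\theta^2/2)$ for $\theta>0$.

**(E3)** (Hypercontractivity [20, Theorem 9.21].) A polynomial $\phi$ of degree at most two on $\{\pm1\}^N$ satisfies $\|\phi\|_s\le(s-1)\|\phi\|_2$ for all $s\ge2$. The norms refer to the uniform distribution.

**(E4)** ([25, Lemmas 5.2 and 5.4].) There is a set of at most $9^D$ unit vectors $v\in\mathbb R^D$ such that the spectral norm of every $A\in\mathcal S^D$ is at most $2\max_v|v^TAv|$.

## 3 Lifting the Elliptope

Our first step is a sufficient condition for membership in $F_n$. Moving a matrix towards $I$ before extending it is an established device [13, 14, 19]. The next lemma accounts exactly for the room that this creates.

**Lemma 3.1** *Let $X$ be the Gram matrix of unit vectors $u_1,\dots,u_n\in\mathbb R^r$, and let $0\le\lambda\le1$. Let $B$ be a symmetric bilinear map from $\mathbb R^r\times\mathbb R^r$ to a Euclidean space containing a unit vector $z_0$. Suppose that for all $v,v'$ and all $i\neq j$,*

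1. $\langle B(v,v'),z_0\rangle=\lambda\,v^Tv'$,
2. $\|B(u_i,v)\|^2\le\lambda\|v\|^2$,
3. $\|B(u_i,u_j)\|^2\ge2\lambda-1$.

*Then $Y=\lambda X+(1-\lambda)I\in F_n$. If moreover $\langle B(v_1,v_2),B(v_3,v_4)\rangle$ is symmetric in its four arguments, then $Y\in L_n$.*

**Proof.** By condition 2, there are linear maps $R_i$ with
$$\langle R_iv,R_iv'\rangle=\lambda\,v^Tv'-\langle B(u_i,v),B(u_i,v')\rangle .$$
By condition 3, for $i\ne j$ there are vectors $c_{ij}=c_{ji}$ with
$$\|c_{ij}\|^2=1-2\lambda+\|B(u_i,u_j)\|^2.$$
We take the target space of $B$, the ranges of the $R_i$, and the vectors $c_{ij}$ to be mutually orthogonal. Put $z_{ii}=z_0$ and
$$z_{ij}=B(u_i,u_j)+R_iu_j+R_ju_i+c_{ij}\qquad(i\ne j).$$
With $s=\|B(u_i,u_j)\|^2$ we have $\|z_{ij}\|^2=s+2(\lambda-s)+(1-2\lambda+s)=1$. Condition 1 gives $\langle z_0,z_{ij}\rangle=Y_{ij}$. For distinct $i,j,k$,
$$\langle z_{ik},z_{kj}\rangle=\langle B(u_k,u_i),B(u_k,u_j)\rangle+\langle R_ku_i,R_ku_j\rangle=\lambda X_{ij}.$$
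This proves (2.1). For distinct $i,j,k,l$ we have $\langle z_{ij},z_{kl}\rangle=\langle B(u_i,u_j),B(u_k,u_l)\rangle$, so the additional hypothesis gives (2.2). ∎

From now on,
$$\lambda_F:=\frac{\sqrt{17}-3}{2}\approx0.5616,\qquad\lambda_L:=\frac13 .$$
Note that $\lambda_F^2+4\lambda_F-2=\lambda_F$ and $1/\lambda_F=(3+\sqrt{17})/4$.

**Theorem 3.1** *For every $n$ and every $X\in\mathcal E_n$,*
$$\lambda_FX+(1-\lambda_F)I\in F_n,\qquad \lambda_LX+(1-\lambda_L)I\in L_n .$$

**Proof.** Write $X$ as a Gram matrix of unit vectors in $\mathbb R^r$. With $z_0$ orthogonal to $\mathbb R^r\otimes\mathbb R^r$, define
$$B(v,v')=\lambda(v^Tv')z_0+\frac{\theta}{\sqrt2}\,(v\otimes v'+v'\otimes v).$$
Condition 1 holds, and
$$\langle B(v_1,v_2),B(v_3,v_4)\rangle=\lambda^2(v_1^Tv_2)(v_3^Tv_4)+\theta^2\big[(v_1^Tv_3)(v_2^Tv_4)+(v_1^Tv_4)(v_2^Tv_3)\big]. \tag{3.1}$$
For a unit vector $u$ this gives $\|B(u,v)\|^2=\theta^2\|v\|^2+(\lambda^2+\theta^2)(u^Tv)^2$. Conditions 2 and 3 therefore hold whenever
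$$\lambda^2+2\theta^2\le\lambda\qquad\text{and}\qquad\theta^2\ge2\lambda-1 .$$
One solution is $\lambda=\lambda_F$, $\theta^2=2\lambda_F-1$. Another is $\lambda=\theta=1/3$. For the latter, (3.1) is the Gaussian fourth moment formula, which is symmetric in all four arguments. ∎

The gain is a linear function of $X-I$, so we obtain:

**Corollary 3.1** *For all $n\ge2$, $\ \rho(\mathcal E_n,F_n)\le(3+\sqrt{17})/4$ and $\rho(\mathcal E_n,L_n)\le3$.* ∎

For tensor product vectors, SDP3 admits a much better lifting. It is built from the $2\times2$ minors, which vanish on such vectors. This is what will separate $F_n$ from $L_n$.

**Lemma 3.2** *Let $0<\delta<1$, and let $X$ be the Gram matrix of $u_i=p_i\otimes q_i$, $i=1,\dots,n$, where $p_i,q_i\in\mathbb R^d$ are unit vectors. Suppose that for all $i,j$, either $u_i=\pm u_j$, or both $(p_i^Tp_j)^2$ and $(q_i^Tq_j)^2$ are at most $\delta/2$. Then $(1-\delta)X+\delta I\in F_n$.*

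**Proof.** Let $\lambda=1-\delta$ and $p\wedge p'=(p\otimes p'-p'\otimes p)/\sqrt2$. Define $B$ by bilinear extension of
$$B(p\otimes q,\,p'\otimes q')=\lambda(p^Tp')(q^Tq')z_0+\sqrt\lambda\,(p\wedge p')\otimes(q\wedge q'),$$
where $z_0$ is orthogonal to the tensors. The two sign changes under exchange of the arguments cancel, so $B$ is symmetric. Condition 1 of Lemma 3.1 is clear.

For a unit vector $p$, the map $p'\mapsto p\wedge p'$ vanishes at $p$ and is an isometry on $p^\perp$. Hence
$$\|B(u_i,v)\|^2=\lambda^2(u_i^Tv)^2+\lambda\|\bar v\|^2,$$
where $\bar v$ is the projection of $v$ onto $p_i^\perp\otimes q_i^\perp$. This subspace is orthogonal to $u_i$, which gives condition 2.

If $u_i=\pm u_j$, then $\|B(u_i,u_j)\|^2=\lambda^2$. Otherwise $\|B(u_i,u_j)\|^2\ge\lambda(1-\delta/2)^2\ge\lambda^2$. Since $\lambda^2\ge2\lambda-1$, condition 3 holds. ∎

## 4 Two Families of Graphs

We now construct graphs whose gain is about $1$ over the elliptope, but at most about $\lambda_F$ over $F_n$, or $\lambda_L$ over $L_n$. The weights reward a low-dimensional subspace and penalize its complement, and the bounds come from fourth moments on that subspace. Fourth moments of subspaces also drive the certificates in [5], and frames serve as test points in [4].

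Fix $0<\delta<1/4$. Let $d$ be an integer that is sufficiently large in terms of $\delta$, and set
$$r=d^2,\quad N=\lceil9\delta^{-2}r^2\ln r\rceil,\quad \mu=\frac{6\ln N}{d},\quad \kappa=\frac{4r}{\delta},\quad \ell=2\lceil\kappa/\delta\rceil. \tag{4.1}$$

### 4.1 The Vectors

We consider a random unit vector $u\in\mathbb R^r$ of one of two types.

- **Type F:** $u$ is uniform on the unit sphere.
- **Type L:** $u=p\otimes q$, where $p,q$ are independent and uniform on the unit sphere of $\mathbb R^d$.

In both cases $\mathbb E\,uu^T=I/r$.

**Lemma 4.1** *For each type there are vectors $u_1,\dots,u_N$ in the support of $u$ such that:*

- **(V1)** $\frac{1-\delta}{r}I\preceq\operatorname{avg}_iu_iu_i^T\preceq\frac{1+\delta}{r}I$;
- **(V2)** $\operatorname{avg}_i(u_i^TAu_i)^2\ge(1-\delta)\,\mathbb E(u^TAu)^2$ *for all $A\in\mathcal S^r$;*
- **(V3)** $|u_i^Tu_j|\le\mu$ *for $i\ne j$. For type L, where $u_i=p_i\otimes q_i$, we also have $(p_i^Tp_j)^2\le\mu$ and $(q_i^Tq_j)^2\le\mu$.*

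*These properties are preserved when any of the $u_i$ change sign.*

**Proof.** Take $N$ independent copies of $u$. Consider either the space of linear forms or the space of quadratic forms, restricted to the support of $u$. Let $\phi=(\phi_1,\dots,\phi_D)^T$ be an orthonormal basis of this space for the law of $u$; here $D\le r^2$.

The group $O(r)$, respectively $O(d)\times O(d)$, acts transitively on the support and preserves both the law and the function space. Therefore $\|\phi(u)\|^2$ is constant, and it equals $D$. Apply (E1) to the matrices $\phi(u_i)\phi(u_i)^T/N$, with $R=D/N$. Each of (V1) and (V2) fails with probability at most $2r^2\exp(-3\ln r)=2/r$.

For type L, (E2) shows that $(p_i^Tp_j)^2>\mu$ has probability at most $2N^{-3}$, and likewise for the $q_i$. For type F, the same bound applies to $|u_i^Tu_j|>\mu$, because $r\mu^2\ge6\ln N$. So (V3) fails with probability at most $2/N$. The total failure probability is less than one. The last assertion is immediate. ∎

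**Lemma 4.2** *Let $B$ be a symmetric bilinear map from $\mathbb R^r\times\mathbb R^r$ to a Euclidean space, and let $\tau=\sum_iB(e_i,e_i)$. For type F,*
$$\mathbb E\|B(u,u)\|^2=\frac{\|\tau\|^2+2\sum_{i,j}\|B(e_i,e_j)\|^2}{r(r+2)} .$$
*For type L, if $\langle B(v_1,v_2),B(v_3,v_4)\rangle$ is symmetric in its four arguments, then*
$$\mathbb E\|B(u,u)\|^2\ge\frac{3\|\tau\|^2}{d^2(d+2)^2}.$$

**Proof.** The fourth moment tensor of the uniform distribution on the unit sphere of $\mathbb R^D$ is $1/(D(D+2))$ times a sum of three terms. Each term corresponds to a pairing of the four indices, and is the indicator that paired indices agree. Taking $D=r$ gives the first formula.

For type L, apply this to $p$ and to $q$. We obtain $1/(d^2(d+2)^2)$ times a sum of nine terms, one for each choice of two pairings. Write $e_{ik}=e_i\otimes e_k$. By the assumed symmetry, each of the three terms with equal pairings is $\|\tau\|^2$. Each of the other six is
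$$\sum_{i,j,k,l}\langle B(e_{ik},e_{il}),B(e_{jk},e_{jl})\rangle=\sum_{k,l}\Big\|\sum_iB(e_{ik},e_{il})\Big\|^2\ge0 .\qquad∎$$

### 4.2 The Edge Weights

Let $n\ge N\ell$. Choose disjoint sets $V_1,\dots,V_N\subseteq\{1,\dots,n\}$ of size $\ell$, and signs $\sigma_\alpha=\pm1$ that sum to zero on each $V_i$. Let $\bar e$ be the indicator vector of $\bigcup V_i$, and let $\Phi$ be the $n\times N$ matrix with columns
$$f_i=\frac1\ell\sum_{\alpha\in V_i}\sigma_\alpha e_\alpha .$$
Let $S$ be the $n\times N$ matrix whose row $\alpha$ is $\sigma_\alpha e_i^T$ if $\alpha\in V_i$, and is $e_1^T$ if $\alpha$ lies in no $V_i$. Then
$$\Phi^TS=I,\qquad \bar e^TS=0,\qquad S\{\pm1\}^N\subseteq\{\pm1\}^n .$$
None of these objects depends on the vectors $u_i$.

Now take vectors as in Lemma 4.1. Let $U$ be the matrix with rows $u_i^T$, and let $X=UU^T$. Let $\Pi=U(U^TU)^{-1}U^T$ be the orthogonal projector onto the range of $X$. Define
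$$K=\Pi-\kappa(I-\Pi),\qquad W=\frac1N\Phi K\Phi^T-\frac{\kappa}{N\ell^2}\,\bar e\bar e^T .$$
The spectral norm of $K$ is at most $\kappa$, so every entry of $W$ lies in $[-2\kappa/(N\ell^2),\,0]$. Only $N\ell$ diagonal entries can be nonzero, and hence
$$0\le-\operatorname{trace}W\le2\kappa/\ell\le\delta.$$

Let $G$ be the graph with the **nonnegative** weights $w_{\alpha\beta}=-4W_{\alpha\beta}$, $\alpha\ne\beta$. We say that $G$ has type F or type L according to the vectors used. The matrices $Q$ and $W$ agree off the diagonal, so every $Y\in\mathcal E_n$ satisfies
$$\operatorname{trace}Q(Y-I)=\frac1N\langle K,\Phi^TY\Phi\rangle-\frac{\kappa}{N\ell^2}\,\bar e^TY\bar e-\operatorname{trace}W. \tag{4.2}$$
If $Y=SX'S^T$ with $X'\in\mathcal E_N$, the right side is at least $\langle K,X'\rangle/N$. Since $KX=X$ and $K\succeq-\kappa I$, it follows that
$$\operatorname{trace}Q(SXS^T-I)\ge1,\qquad \operatorname{trace}Q(SX'S^T-I)\ge-\kappa\quad\forall\,X'\in\mathcal E_N. \tag{4.3}$$

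**Theorem 4.1** *If $G$ has type F, then $\operatorname{gain}(G,F_n)\le\lambda_F+14\delta$. If $G$ has type L, then $\operatorname{gain}(G,L_n)\le\lambda_L+14\delta$.*

**Proof.** Let $Y$ belong to $F_n$, respectively $L_n$, and let $*$ be the product from Section 2.2. Write $\lambda$ for $\lambda_F$, respectively $\lambda_L$. Put
$$g_i=\sum_j\Pi_{ij}f_j,\qquad h_i=f_i-g_i,\qquad a=\operatorname{avg}_i\|g_i\|_Y^2,\qquad b=\operatorname{avg}_i\|h_i\|_Y^2 .$$
Because $\Pi$ is an orthogonal projector, every linear map $T$ from $\mathbb R^n$ to a Euclidean space satisfies
$$\operatorname{avg}_i\|Tf_i\|^2=\operatorname{avg}_i\|Tg_i\|^2+\operatorname{avg}_i\|Th_i\|^2. \tag{4.4}$$
Each $f_i$ is an average of signed unit vectors. Together with (2.3), this gives
$$\|f_i\|_Y\le1,\qquad\|f_i*y\|\le\|y\|_Y\quad\forall\,y\in\mathbb R^n. \tag{4.5}$$
In particular $a+b=\operatorname{avg}_i\|f_i\|_Y^2\le1$.

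By (4.2), $\operatorname{trace}Q(Y-I)\le a-\kappa b+\delta$. It is therefore enough to prove
$$a-\kappa b\le\lambda+13\delta. \tag{4.6}$$
We do this by estimating $\operatorname{avg}_i\|g_i*g_i\|^2$ from both sides.

*Step 1: an upper bound.* By (V1), $N\Pi_{ii}\le r/(1-\delta)\le2r$. Since $\sum_j\Pi_{ij}^2=\Pi_{ii}$, the Cauchy–Schwarz inequality gives $\sum_j|\Pi_{ij}|\le\sqrt{2r}$. Now
$$g_i*g_i=f_i*g_i-\sum_j\Pi_{ij}\,f_j*h_i ,$$
so (4.5) yields $\|g_i*g_i\|\le\|g_i\|_Y+\sqrt{2r}\,\|h_i\|_Y$. Squaring and averaging,
$$\operatorname{avg}_i\|g_i*g_i\|^2\le(1+\delta)a+(1+\delta^{-1})\,2rb\le a+\delta+\kappa b. \tag{4.7}$$

*Step 2: the mixed products are large.* Fix $i,j$. Let $y=\sigma_\alpha e_\alpha$ and $y'=\sigma_\beta e_\beta$, where $\alpha\in V_i$ and $\beta\in V_j$ are independent and uniform. The means of $y$ and $y'$ are $f_i$ and $f_j$. Applying the variance formula in each variable, and then (2.3), we find
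$$0\le\mathbb E\|(y-f_i)*(y'-f_j)\|^2=1-\|f_i\|_Y^2-\|f_j\|_Y^2+\|f_i*f_j\|^2 .$$
Thus $\operatorname{avg}_{i,j}\|f_i*f_j\|^2\ge2(a+b)-1$.

On the other hand, by (4.4) in each index,
$$\operatorname{avg}_{i,j}\|f_i*f_j\|^2=\operatorname{avg}_{i,j}\big(\|g_i*g_j\|^2+\|h_i*g_j\|^2+\|f_i*h_j\|^2\big).$$
By (4.5), the last term contributes at most $b$. By (4.4) and (4.5), the middle term contributes at most $\operatorname{avg}_{i,j}\|h_i*f_j\|^2\le b$. Hence
$$\operatorname{avg}_{i,j}\|g_i*g_j\|^2\ge2a-1. \tag{4.8}$$

*Step 3: a lower bound.* We have $g_i=\Gamma u_i$, where $\Gamma=\Phi U(U^TU)^{-1}$. Define $B(v,v')=(\Gamma v)*(\Gamma v')$, and let $\tau$ be as in Lemma 4.2. By (2.3) and (V1),
$$\|\tau\|\ge\langle\tau,z_0\rangle=\operatorname{trace}\Gamma^TY\Gamma\ge\frac{ra}{1+\delta}.$$
Applying (V1) to each argument of $B$, and then (4.8), gives
$$\sum_{k,l=1}^r\|B(e_k,e_l)\|^2\ge\frac{r^2}{(1+\delta)^2}\operatorname{avg}_{i,j}\|g_i*g_j\|^2\ge\frac{r^2(2a-1)}{(1+\delta)^2}.$$
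Define
$$\psi(a)=\begin{cases}a^2+4a-2&\text{for type F},\\ 3a^2&\text{for type L}.\end{cases}$$
We apply (V2) to each coordinate of $B$, followed by Lemma 4.2. For type L, the symmetry needed in that lemma holds because $Y\in L_n$. The result is
$$\operatorname{avg}_i\|g_i*g_i\|^2\ge\frac{(1-\delta)\,\theta}{(1+\delta)^2}\,\psi(a),$$
where $\theta=r/(r+2)$ for type F and $\theta=d^2/(d+2)^2$ for type L. For large $d$ we have $\theta\ge1-\delta$, so the factor in front of $\psi(a)$ is at least $1-4\delta$. Also $\psi(a)\le3$. Therefore
$$\operatorname{avg}_i\|g_i*g_i\|^2\ge\psi(a)-12\delta, \tag{4.9}$$
the case $\psi(a)<0$ being trivial.

*Step 4: conclusion.* From (4.7) and (4.9), $\psi(a)-a\le13\delta+\kappa b$. For both types, $\psi(\lambda)=\lambda$ and $\psi'\ge2$ on $[\lambda,\infty)$. So if $a\ge\lambda$, then $a-\lambda\le\psi(a)-a$, and (4.6) follows. If $a<\lambda$, then (4.6) is obvious. ∎

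## 5 Testing for Membership in Other Relaxations

By (4.3), the matrix $SXS^T$ has gain at least $1$. We next show that a small perturbation of it survives the constraints that we wish to add. We begin with the gap inequalities.

**Lemma 5.1** *Let $k$ be a positive integer and $1/k\le\delta\le1$. Suppose that $Y\in\mathcal E_n$, and that every principal submatrix of $Y$ of order at most $k$ lies in the corresponding cut polytope. Then $Y'=(1-\delta)Y+\delta I\in\mathcal G_n$.*

**Proof.** The matrix $Y'$ inherits the hypothesis on submatrices, and we may assume $n>k$. Let $b\in\mathbb Z^n$, with the coordinates ordered so that $|b_1|\ge|b_2|\ge\cdots$. Let $b'$ be obtained by setting all but the first $k$ coordinates to zero. The hypothesis and the triangle inequality give
$$\|b\|_{Y'}\ge\|b'\|_{Y'}-\sum_{i>k}|b_i|\ge\gamma(b')-\sum_{i>k}|b_i| .$$
Also $\|b\|_{Y'}^2\ge\delta\|b\|^2\ge b_{k+1}^2$.

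Choose signs for the first $k$ terms of $b^Tx$ that attain $\gamma(b')$. Give each later term the sign opposite to that of the running sum. If no later term exceeds the running sum in absolute value, the final absolute value is $\gamma(b')-\sum_{i>k}|b_i|$. Otherwise the running sum at some point has absolute value at most $|b_{k+1}|$, and this remains true afterwards. In either case $\gamma(b)\le\|b\|_{Y'}$. ∎

For sets of low complexity we use a random switching. Write $X^\xi=\operatorname{Diag}(\xi)X\operatorname{Diag}(\xi)$ for $\xi\in\{\pm1\}^N$.

The argument follows a known pattern, in which slack functions are tested against a signed measure [6]. The use of hypercontractivity for their quadratic parts is taken from Fawzi [8] and Song and Parrilo [23], and the determinant normalization is that of Kiefer and Wolfowitz [12]. We need a version that produces an explicit feasible point, because the point must lie in $\mathcal G_n$ and $F_n$ as well.

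**Lemma 5.2** *Let $P\supseteq C_n$ have complexity at most $t$, where $t\ge1$. Let $S$ be a matrix mapping $\{\pm1\}^N$ into $\{\pm1\}^n$. Let $X\in\mathcal E_N$ satisfy $|X_{ij}|\le\mu$ for $i\ne j$. If $216\mu t^2\le1$ and $\exp(-t)\le\eta<1$, then there exist $\xi\in\{\pm1\}^N$ and $X_0\in C_N$ such that*
$$S\big((1-\eta)X^\xi+\eta X_0\big)S^T\in P .$$

**Proof.** For each $x\in\{\pm1\}^N$, choose extra variables $y(x)$ certifying that $Sxx^TS^T\in P$. Put
$$A_k(x)=\mathcal A_k(Sxx^TS^T,y(x))\succeq0\qquad(k=1,\dots,m).$$
For each $k$, we restrict these matrices to the orthogonal complement of their common kernel, discarding $k$ if they all vanish. Then $\mathbb E_xA_k(x)\succ0$, where $x$ is uniform.

Choose a probability distribution $\omega$ on $\{\pm1\}^N$ that maximizes $\prod_k\det\bar A_k$, where $\bar A_k=\sum_x\omega(x)A_k(x)$. The maximum is positive. The first-order optimality condition in the direction of the point mass at $x$ gives
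$$\sum_k\operatorname{trace}\bar A_k^{-1}A_k(x)\le mt.$$
All terms are nonnegative, so $A_k(x)\preceq mt\,\bar A_k$ for all $k$ and $x$. After a congruence for each $k$, we may assume
$$(1-\eta)\,\mathbb E_xA_k(x)+\eta\bar A_k=I. \tag{5.1}$$
Consequently $A_k(x)\preceq(mt/\eta)I\preceq\exp(3t)\,I$.

Let $X_0=\sum_x\omega(x)xx^T$, and define the signed measure
$$\nu_\xi(x)=(1-\eta)2^{-N}\Big(1+\sum_{i<j}\xi_i\xi_jX_{ij}x_ix_j\Big)+\eta\,\omega(x).$$
It has total mass one, and $\sum_x\nu_\xi(x)xx^T=(1-\eta)X^\xi+\eta X_0$. Take $\sum_x\nu_\xi(x)y(x)$ as the extra variables. Since all the maps are affine, the equations defining $P$ hold. It remains to find $\xi$ for which all the matrices
$$\sum_x\nu_\xi(x)A_k(x)=:I+\Delta_k(\xi)$$
are positive semidefinite.

Fix $k$ and a unit vector $v$, and let $\phi(x)=(1-\eta)v^TA_k(x)v$. Then $0\le\phi\le\exp(3t)$, and $\mathbb E\phi\le1$ by (5.1). Put
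$$\hat\phi_{ij}=\mathbb E\,\phi(x)x_ix_j,\qquad \phi_2(x)=\sum_{i<j}\hat\phi_{ij}x_ix_j.$$
With $s=3t$, the two bounds on $\phi$ give $\|\phi\|_{s/(s-1)}\le\exp(3t/s)<3$. By Hölder's inequality and (E3),
$$\|\phi_2\|_2^2=\mathbb E\,\phi\phi_2\le3\|\phi_2\|_s\le9t\,\|\phi_2\|_2 .$$
So $\|\phi_2\|_2\le9t$.

By (5.1),
$$v^T\Delta_k(\xi)v=\sum_{i<j}X_{ij}\hat\phi_{ij}\xi_i\xi_j .$$
As a function of a uniform $\xi$, this has $2$-norm at most $9t\mu$. By (E3), its $4t$-norm is at most $36t^2\mu\le1/6$. Markov's inequality gives
$$\Pr\big(|v^T\Delta_k(\xi)v|>1/2\big)\le3^{-4t}.$$
Let $k$ range over all constraints and $v$ over the sets from (E4). There are at most $\exp(t)\,9^t<3^{3t}$ such pairs, so some $\xi$ avoids all these events. For that $\xi$, every $\Delta_k(\xi)$ has spectral norm at most one, as required. ∎

## 6 Examples Proving Sharpness

We can now combine the graphs of Section 4 with the tests of Section 5.

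**Theorem 6.1** *Let $0<c<1/12$ and $\varepsilon>0$. There is an $n_0$ such that, for every $n\ge n_0$ and every set $P\supseteq C_n$ of complexity at most $n^c$,*
$$\frac{3+\sqrt{17}}4-\varepsilon\ \le\ \rho^+(\mathcal G_n\cap P,\ F_n)\ \le\ \rho(\mathcal E_n,F_n)\ \le\ \frac{3+\sqrt{17}}4$$
*and*
$$3-\varepsilon\ \le\ \rho^+(F_n\cap\mathcal G_n\cap P,\ L_n)\ \le\ \rho(\mathcal E_n,L_n)\ \le\ 3 .$$

**Proof.** The middle inequalities hold because $\mathcal G_n\subseteq\mathcal E_n$. The last ones are Corollary 3.1.

For the lower bounds, fix $0<\delta<1/4$. Given a large $n$, let $d$ be the largest integer for which the parameters (4.1) satisfy $N\ell\le n$. For fixed $\delta$, the product $N\ell$ has order $d^6\ln d$. Hence $d=n^{1/6-o(1)}$ and $\mu=n^{-1/6+o(1)}$. Put
$$t=n^c,\qquad \eta=\frac{\delta}{\kappa+1},\qquad k=\lceil1/\delta\rceil .$$
Since $2c<1/6$, for all large $n$ we have
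$$216\mu t^2\le1,\qquad \eta\ge\exp(-t),\qquad k^2\mu\le1,\qquad\mu\le\delta/2 .$$
The threshold for $n$ depends only on $c$ and $\delta$.

Take vectors $u_i$ of either type from Lemma 4.1, with Gram matrix $X$, and take $S$ from Section 4.2. Lemma 5.2 supplies $\xi$ and $X_0$. We replace each $u_i$ by $\xi_iu_i$. This preserves (V1)–(V3), leaves $S$ unchanged, and allows us to assume $X^\xi=X$. Let $G$ be the graph built from these vectors, and define
$$Y_1=(1-\delta)SXS^T+\delta I,\qquad Y_2=(1-\delta)SX_0S^T+\delta I,\qquad Y=(1-\eta)Y_1+\eta Y_2 .$$
Note that $Y_2\in C_n$. We check three memberships.

*We have $Y\in P$.* The matrix $Y$ is a convex combination of $I$ and the matrix given by Lemma 5.2.

*We have $Y\in\mathcal G_n$.* The matrices $I\pm(e_ie_j^T+e_je_i^T)$, $i\neq j$, belong to the cut polytope. Since $k^2\mu\le1$, each principal submatrix of $X$ of order at most $k$ is a convex combination of such matrices and $I$. Repeating variables and changing their signs preserves membership in the cut polytope. So $SXS^T$ satisfies the hypothesis of Lemma 5.1. Hence $Y_1\in\mathcal G_n$, and $Y\in\mathcal G_n$ by convexity.

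*For type L, we have $Y\in F_n$.* The matrix $SXS^T$ is the Gram matrix of $n$ vectors, each of the form $\pm p_i\otimes q_i$. By (V3) and $\mu\le\delta/2$, Lemma 3.2 applies. Hence $Y_1\in F_n$, and $Y\in F_n$ by convexity.

Finally, (4.3) gives
$$\operatorname{trace}Q(Y-I)\ge(1-\delta)\big((1-\eta)-\eta\kappa\big)=(1-\delta)^2 .$$
Together with Theorem 4.1, this yields
$$\rho^+(\mathcal G_n\cap P,F_n)\ge\frac{(1-\delta)^2}{\lambda_F+14\delta},\qquad \rho^+(F_n\cap\mathcal G_n\cap P,L_n)\ge\frac{(1-\delta)^2}{\lambda_L+14\delta}.$$
Choosing $\delta$ small enough in terms of $\varepsilon$ completes the proof. ∎

Changing the sign of $u_i$ amounts to exchanging the two halves of $V_i$. Thus, for given $n$ and $\delta$, the same two weighted graphs serve for every $P$, up to a relabelling of their vertices.

Taking $P=\mathcal S^n$ and using $\mathcal G_n\subseteq\mathcal E_n\cap M_n$, we obtain the sharp quantitative form of the inclusion $F_n\subsetneq\mathcal E_n\cap M_n$ of [2], together with its counterpart for $L_n\subseteq F_n$.

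**Corollary 6.1**
$$\lim_{n\to\infty}\rho(\mathcal E_n\cap M_n,\,F_n)=\frac{3+\sqrt{17}}4,\qquad\lim_{n\to\infty}\rho(F_n,L_n)=3,$$
*and the same holds for $\rho^+$. In particular, neither constant in Theorem 3.1 can be increased uniformly in $n$. This remains so if $X$ is restricted to $\mathcal E_n\cap M_n$ in the first statement of that theorem, or to $F_n$ in the second.* ∎

## 7 Comparison of the Relaxations

Table 1 collects the results. Each entry is an upper bound on $\rho(\mathcal K,\mathcal K')$ for all $n\geq2$, and is the limit of both $\rho$ and $\rho^+$ as $n\to\infty$. Here $P_n\supseteq C_n$ is any sequence of sets of complexity at most $n^c$, with $0<c<1/12$ fixed.

| $\mathcal K$ | $\mathcal K'=F_n$ | $\mathcal K'=L_n$ |
|---|---|---|
| $\mathcal E_n$ | $(3+\sqrt{17})/4$ | $3$ |
| $\mathcal E_n\cap M_n$ | $(3+\sqrt{17})/4$ | $3$ |
| $\mathcal G_n\cap P_n$ | $(3+\sqrt{17})/4$ | $3$ |
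| $F_n$ | $1$ | $3$ |
| $F_n\cap\mathcal G_n\cap P_n$ | $1$ | $3$ |

Table 1: Limiting worst-case gain ratios

The first column shows that the largest advantage of SDP3 over the standard relaxation is not reduced by any of the added constraints. These may include, for example, all inequalities valid for $C_n$ that involve at most $n^{c'}$ vertices, for a fixed $c'<c$. The second column shows that the equations (2.2), which SDP3 omits, can account asymptotically for the entire advantage of the Lasserre relaxation over the elliptope.

We close by noting what the results do not say.

- They concern the gain. In our examples the gain is a vanishing fraction of the total weight, so nothing follows about the approximation ratio of [10].
- The comparison is one-sided. There are also graphs, such as $K_5$ with unit weights, on which a hypermetric inequality gives a better bound than SDP3; see [2] and, for these inequalities, [9].
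- The lower bounds are asymptotic, and the set $P$ is fixed before the weights are chosen. We do not claim that the exponent $1/12$ is the best possible.
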